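# The $O(1/m)$ Bound for the Nyström Method: A Short Proof from One Uniform Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Mahdavi, Jin and Zhou showed that the Nyström method with $m$ samples adds only $\widetilde O(1/m)$ to the excess risk of kernel learning when the kernel matrix has a large eigengap. Their analysis combines local Rademacher complexity, concentration of operators and perturbation of eigenspaces. We give a short proof that needs none of the three. Its only probabilistic tool is the textbook $O(n^{-1/2})$ uniform bound for Lipschitz functions of linear predictors. The proof yields the full theorem, with the same confidence, explicit constants and fewer hypotheses. When the sampled kernel matrix is not truncated, a variant of the argument needs no spectral assumption.

## 1 Introduction

Training a kernel machine on $N$ examples involves an $N\times N$ matrix, which is too costly for large data sets. The Nyström method [12] avoids this matrix by searching a small space of functions built from $m$ randomly chosen examples. In their comparison with random Fourier features [6], Yang et al. [14] proved that, under a large eigengap, this restriction costs $\widetilde O(1/m)$ in excess risk, rather than the expected $O(1/\sqrt m)$.

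The proof in [14] has four stages. Local Rademacher complexity reduces the risk to a matrix approximation error. That error is related to the difference of two spectral projections. Matrix perturbation theory bounds this difference by the distance between two integral operators, and a Hilbert space concentration inequality bounds the distance.

Later work shortens parts of this route. Xu et al. [13] obtain the first stage from a bound on the optimization error and the fast rate theorem of Sridharan et al. [9], which is proved by peeling. Jin et al. [5] bound the matrix error by operator concentration, without perturbation theory. Combining [5], [9] and [13] is the simplest earlier route we know. However, the bound in [5] is for the method that keeps every eigenvector of the sampled matrix, not only the first $r$. For that untruncated method, matrix Bernstein inequalities also give approximation bounds without an eigengap [1, 7].

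**Contributions** We organize the proof around one question: how large can a function orthogonal to the Nyström space be, on average over the training set? If the answer is at most $\rho$ times its norm, convexity shows that the additional risk is $O(\rho^2/\lambda)$. A scalar inequality on the eigenvalues then gives $\rho^2=\widetilde O(1/m)$, with or without truncation. One standard uniform bound handles both the draw of the data and the draw of the Nyström samples. We never form the approximate kernel matrix or compare two eigenspaces.

Several ideas are borrowed. Comparison with the projection of the optimal predictor is used by Della Vecchia et al. [3], and inequality (7) below is a mean absolute value version of Lemma 1 of [13]. Convexity as a substitute for peeling comes from van de Geer [11]; Bach [2, Chapter 4] uses its level set form for the exact regularized minimizer. Theorem 3 is a truncated counterpart of the bound in [5]. Rademacher complexity has also been applied to Nyström approximation in kernel quadrature [4].

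## 2 A Framework for Approximate Kernel Learning

Let $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^N$, $N\ge2$, be drawn independently from a distribution $P$. Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $\mathcal H_\kappa$ be its Reproducing Kernel Hilbert Space, with norm $\|\cdot\|$. Then $|h(\mathbf x)|\le\|h\|$ for all $h\in\mathcal H_\kappa$. As usual we take $\mathcal H_\kappa$ to be separable, as it is for every continuous kernel on a subset of $\mathbb R^d$.

The loss $\ell(z,y)$ is convex and $C$-Lipschitz in $z$, with $C>0$, and $\ell(0,y)$ is integrable. Write $\mathrm E$ for expectation and $\mathrm E_N$ for the average over $\mathcal D$. For $\lambda>0$, define

$$
F(f)=\frac\lambda2\|f\|^2+\mathrm E[\ell(f(\mathbf x),y)],\qquad
F_N(f)=\frac\lambda2\|f\|^2+\mathrm E_N[\ell(f(\mathbf x),y)].
$$

Let $f^*$ and $f_N^*$ be their minimizers. The excess risk is $\Lambda(f)=F(f)-F(f^*)$. Since $F$ is $\lambda$-strongly convex,

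$$
\Lambda(f)\ge\frac\lambda2\|f-f^*\|^2. \tag{1}
$$

**The Nyström Method** Sample $m\le N$ points $\widehat{\mathbf x}_1,\dots,\widehat{\mathbf x}_m$ uniformly from $\mathcal D$, with or without replacement, and write $\mathrm E_m$ for the average over them. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $K=[\kappa(\mathbf x_i,\mathbf x_j)]$ and $\widehat K=[\kappa(\widehat{\mathbf x}_i,\widehat{\mathbf x}_j)]$, padded with zeros. The operators

$$
L_Nh=\mathrm E_N[h(\mathbf x)\kappa(\mathbf x,\cdot)],\qquad L_mh=\mathrm E_m[h(\mathbf x)\kappa(\mathbf x,\cdot)]
$$

are self-adjoint, positive semidefinite and of finite rank, with eigenvalues $\lambda_i/N$ and $\widehat\lambda_i/m$. Their quadratic forms are $\mathrm E_N[h^2]$ and $\mathrm E_m[h^2]$, so the spectral norm of their difference is

$$
\delta:=\|L_N-L_m\|_2=\sup_{\|h\|\le1}\big|\mathrm E_N[h^2]-\mathrm E_m[h^2]\big|. \tag{2}
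$$

Let $\mathcal H_a$ be the span of the first $r$ eigenfunctions of $L_m$, omitting any with eigenvalue zero. The Nyström solution $f_m^*$ minimizes $F_N$ over $\mathcal H_a$. The only property of this subspace that we use is

$$
\|L_mh\|\le\frac{\widehat\lambda_{r+1}}m\|h\|\qquad\text{for all }h\perp\mathcal H_a. \tag{3}
$$

In [14], $r$ denotes both the rank of $\widehat K$ and the position of the eigengap. We cover both readings: $r$ may depend on the samples, and (3) remains true if more than $r$ eigenfunctions are kept.

**A Uniform Inequality** Define

$$
\beta_n=\frac{2+\sqrt{2\ln(2N^3)}}{\sqrt n},\qquad\text{so that}\qquad \beta_n^2\le\frac{8+4\ln(2N^3)}{n}\le\frac{30\ln N}{n}.
$$

The next proposition is the standard generalization bound for linear prediction [8, Theorem 26.12]. We include its derivation to fix the constants.

**Proposition 1** *Let $\mathbf z_i=(\mathbf x_i,y_i)$, $i\in[n]$, be independent copies of a random pair $\mathbf z=(\mathbf x,y)$. Let $\phi(t,\mathbf z)$ be $G$-Lipschitz in $t\in[-R,R]$, with $\phi(0,\mathbf z)=0$. With probability at least $1-N^{-3}$,*

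$$
\sup_{\|h\|\le R}\Big|\mathrm E[\phi(h(\mathbf x),\mathbf z)]-\frac1n\sum_{i=1}^n\phi(h(\mathbf x_i),\mathbf z_i)\Big|\le GR\beta_n .
$$

*Proof.* Let $Z$ be the supremum without the absolute value, and let $\sigma_i$ be independent uniform signs. Symmetrization and contraction [8, Lemmas 26.2 and 26.9] are, respectively, the two inequalities

$$
\mathrm E Z\le\frac2n\mathrm E\sup_{\|h\|\le R}\sum_i\sigma_i\phi(h(\mathbf x_i),\mathbf z_i)
\le\frac{2G}n\mathrm E\sup_{\|h\|\le R}\sum_i\sigma_ih(\mathbf x_i).
$$

The last supremum equals $R\|\sum_i\sigma_i\kappa(\mathbf x_i,\cdot)\|$, which has second moment at most $R^2n$. Hence $\mathrm EZ\le2GR/\sqrt n$. Changing one $\mathbf z_i$ changes $Z$ by at most $c=2GR/n$, so McDiarmid's inequality gives $\Pr(Z>\mathrm EZ+s)\le\exp(-2s^2/(nc^2))$. This bound is $N^{-3}/2$ for $s=GR\sqrt{2\ln(2N^3)/n}$. The same argument applies to $-\phi$. ∎

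## 3 Main Theoretical Result

**Theorem 1** *Fix $a,b,\lambda>0$. With probability at least $1-3N^{-3}$, if $\lambda_{r+1}\le aN/m$ and $\lambda_r\ge bN$, then*

$$
\Lambda(f_m^*)\le\frac{C^2}{\lambda}\left(4\beta_N^2+\frac{3a}m+\frac{128\beta_m^2}b\right). \tag{4}
$$

The eigenvalues are random, so the conditions on them are placed inside the probability statement.

This result contains Theorem 1 of [14]. That theorem assumes $\lambda_{r+1}=O(N/m)$ and $(\lambda_r-\lambda_{r+1})/N=\Omega(1)$, which give our two conditions with constant $a$ and $b$. Its bound is stated in terms of $\epsilon=\max(\widetilde\varepsilon,\sqrt{6\ln N/N})$, where $\widetilde\varepsilon$ is the fixed point of a local Rademacher complexity. Whatever the value of $\widetilde\varepsilon$, we have $\beta_N^2\le5\epsilon^2$. Since $\Lambda(f_N^*)\ge0$ and $\beta_m^2\le30\ln N/m$, inequality (4) implies

$$
\Lambda(f_m^*)\le3\Lambda(f_N^*)+\frac1\lambda\widetilde O\left(\epsilon^2+\frac1m\right),
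$$

where $\widetilde O$ hides constants and one factor of $\ln N$. This is the conclusion of [14], with the same probability.

Three features of the original statement turn out to be unnecessary: the term $3\Lambda(f_N^*)$, the restriction $16\epsilon^2e^{-2N}\le\lambda\le1$, and the requirement that the gap exceed a threshold depending on $m$.

## 4 Analysis

We begin by reducing the excess risk to the size of the functions that $\mathcal H_a$ leaves out.

**Theorem 2** *Fix $\rho>0$. With probability at least $1-N^{-3}$, if*

$$
\mathrm E_N|h|\le\rho\|h\|\qquad\text{for all }h\perp\mathcal H_a, \tag{5}
$$

*then $\Lambda(f_m^*)\le\tau:=C^2(\rho+2\beta_N)^2/(2\lambda)$.*

*Proof.* Set $R=C(\rho+2\beta_N)/\lambda$, so that $\tau=\lambda R^2/2$. Apply Proposition 1 to $\phi(t,\mathbf z)=\ell(f^*(\mathbf x)+t,y)-\ell(f^*(\mathbf x),y)$. The regularizers in $F$ and $F_N$ cancel, so with probability at least $1-N^{-3}$,

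$$
\Lambda(g)\le F_N(g)-F_N(f^*)+CR\beta_N\qquad\text{whenever }\|g-f^*\|\le R. \tag{6}
$$

Assume (5) and (6). Write $f^*=p+h$ with $p\in\mathcal H_a$ and $h\perp\mathcal H_a$. Since $\|p\|^2=\|f^*\|^2-\|h\|^2$ and the loss is $C$-Lipschitz,

$$
F_N(f_m^*)-F_N(f^*)\le F_N(p)-F_N(f^*)\le C\rho\|h\|-\frac\lambda2\|h\|^2\le\frac{C^2\rho^2}{2\lambda}. \tag{7}
$$

Suppose that $\Lambda(f_m^*)>\tau$. By continuity, some $g$ on the segment from $f^*$ to $f_m^*$ has $\Lambda(g)=\tau$. By (1), $\|g-f^*\|\le R$. By (7) and the convexity of $F_N$, $F_N(g)-F_N(f^*)\le C^2\rho^2/(2\lambda)$. Now (6) gives

$$
\tau\le\frac{C^2\rho^2}{2\lambda}+CR\beta_N=\tau-\frac{C^2\rho\beta_N}{\lambda},
$$

a contradiction. ∎

To verify (5), we use a deterministic estimate. It involves $\delta^2$ rather than $\delta$, which is the source of the $1/m$ rate.

**Theorem 3** *Let $\mu_i=\lambda_i/N$ and assume $\mu_r>0$. Every $h\perp\mathcal H_a$ with $\|h\|=1$ satisfies*

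$$
\mathrm E_N[h^2]\le3\mu_{r+1}+\frac{8\delta^2}{\mu_r}.
$$

*Proof.* The quadratic forms of $L_m$ and $L_N$ differ by at most $\delta$ on the unit ball, so the min-max principle gives $\widehat\lambda_{r+1}/m\le\mu_{r+1}+\delta$ (Weyl's inequality). By (3),

$$
\|L_Nh\|\le\|L_mh\|+\delta\le\mu_{r+1}+2\delta .
$$

Each eigenvalue $t$ of $L_N$ is at most $\mu_{r+1}$ or at least $\mu_r$. In both cases $t\le\mu_{r+1}+t^2/\mu_r$. Expanding $h$ in an eigenbasis of $L_N$, we obtain

$$
\mathrm E_N[h^2]=\langle h,L_Nh\rangle\le\mu_{r+1}+\frac{\|L_Nh\|^2}{\mu_r}\le\mu_{r+1}+\frac{2\mu_{r+1}^2+8\delta^2}{\mu_r}.
$$

The claim follows from $\mu_{r+1}\le\mu_r$. ∎

It remains to control $\delta$. By (2), this is another application of Proposition 1.

**Theorem 4** *Let $\phi$ be $G$-Lipschitz on $[-1,1]$, with $\phi(0)=0$. With probability at least $1-2N^{-3}$,*

$$
\sup_{\|h\|\le1}\big|\mathrm E_N[\phi(h)]-\mathrm E_m[\phi(h)]\big|\le2G\beta_m .
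$$

*Proof.* For sampling with replacement, condition on $\mathcal D$ and apply Proposition 1 to the uniform distribution on $\mathcal D$. For sampling without replacement, the subsample is itself an independent sample of size $m$ from $P$. Apply Proposition 1 to it and to $\mathcal D$, and use the triangle inequality with $\beta_N\le\beta_m$. ∎

**Proof of Theorem 1** Let $\rho^2=3a/m+128\beta_m^2/b$, which is not random. With probability at least $1-3N^{-3}$, the statements of Theorem 2 for this $\rho$ and of Theorem 4 for $\phi(t)=t^2$, $G=2$, both hold. The latter says that $\delta\le4\beta_m$. If $\mu_{r+1}\le a/m$ and $\mu_r\ge b$, Theorem 3 gives

$$
(\mathrm E_N|h|)^2\le\mathrm E_N[h^2]\le\rho^2
$$

for every unit $h\perp\mathcal H_a$. Thus (5) holds, and

$$
\Lambda(f_m^*)\le\frac{C^2(\rho+2\beta_N)^2}{2\lambda}\le\frac{C^2}{\lambda}\left(\rho^2+4\beta_N^2\right),
$$

which is (4). ∎

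## 5 Learning without an Eigengap

The proof of Theorem 1 is now complete, and we record a by-product. Condition (5) concerns $|h|$ rather than $h^2$. We can therefore skip Theorem 3 whenever the discarded eigenvalues of $\widehat K$ are small.

**Theorem 5** *Fix $s\ge0$ and $\lambda>0$. With probability at least $1-3N^{-3}$, if $\widehat\lambda_{r+1}\le s$, then*

$$
\Lambda(f_m^*)\le\frac{C^2}{2\lambda}\left(\sqrt{\frac sm}+4\beta_m\right)^2 .
$$

*In particular, when $r$ is the rank of $\widehat K$, we have $\Lambda(f_m^*)\le8C^2\beta_m^2/\lambda$ with this probability, whatever the spectrum of $K$.*

*Proof.* By (3), every unit $h\perp\mathcal H_a$ has $\mathrm E_m|h|\le\langle h,L_mh\rangle^{1/2}\le\sqrt{s/m}$. Theorem 4 with $\phi(t)=|t|$ then gives (5) with $\rho=\sqrt{s/m}+2\beta_m$. Apply Theorem 2 and use $\beta_N\le\beta_m$. ∎

**Remark** If one allows the matrix Chernoff inequality, the condition $\lambda_r\ge bN$ can also be dropped for the truncated method under sampling with replacement. That inequality [10, Theorem 1.1] implies $\Pr(\|S\|_2\ge s)\le d(ea/s)^s$ for $s\ge a$, when $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most one and $\|\mathrm ES\|_2\le a$.

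Condition on a data set with $\lambda_{r+1}\le aN/m$. Let $u_j$ be the component of $\kappa(\widehat{\mathbf x}_j,\cdot)$ orthogonal to the first $r$ eigenfunctions of $L_N$, and put $S=\sum_ju_j\otimes u_j$. Then $d\le N$, $\|\mathrm ES\|_2=m\lambda_{r+1}/N\le a$, and $\widehat\lambda_{r+1}\le\|S\|_2$ by the min-max principle. The hypothesis of Theorem 5 therefore holds for $s=e^2a+4\ln N$, except with probability $N^{-3}$.

## 6 Conclusion and Discussion

We have derived the main theorem of [14] from one $O(n^{-1/2})$ uniform inequality, together with convexity and the min-max principle. Table 1 compares the tools used along each route.

Table 1: Ingredients of the three routes

| Step | Yang et al. [14] | Combination of [5, 9, 13] | This paper |
|---|---|---|---|
| Empirical to true risk | Local Rademacher complexity | Rademacher bound with peeling | Proposition 1 on one ball |
| Effect of subsampling | Operator concentration | Operator concentration | Proposition 1 again |
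| Use of the spectrum | Eigenspace perturbation | Functional approximation (untruncated) | A scalar inequality; nothing if untruncated |

The argument also shows where data dependence, the theme of [14], enters. A function orthogonal to the untruncated Nyström space vanishes at $m$ random data points, so its mean absolute value is $\widetilde O(m^{-1/2})$ times its norm. Removing such a component from a predictor costs at most a linear amount in loss and saves a quadratic amount in regularization. This trade, made in (7), turns $m^{-1/2}$ into $1/m$.
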